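# A Short Proof of Feasibility and Stability for a Linear Robust MPC with Adaptive Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two guarantees of the robust Model Predictive Controller (MPC) of Bujarbaruah, Rosolia, Stürz and Borrelli for linear systems with parametric and additive uncertainty. These are recursive feasibility and Input to State Stability with respect to the net-additive uncertainty. The hypotheses are theirs: compact constraint and disturbance sets with the origin in their interior, bounded model errors, positive definite quadratic costs, and stabilizing terminal components. We keep the optimal policy fixed and regard its cost as a function of the first disturbance. This function is convex, and the input constraints bound it on the uncertainty ball. The Lyapunov decrease then follows from the definition of convexity along one radius of that ball. The proof needs no Lipschitz estimate, no regularity of the value function and no parametric programming.

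## I. Introduction

Stability of MPC is usually proved by taking the optimal cost as a Lyapunov function [1], [2]. Under uncertainty, the main task is to bound the increase of this cost caused by a disturbance. For affine disturbance feedback policies [3], [4], the classical tool is Lipschitz continuity of the value function, obtained from parametric quadratic programming [4].

Bujarbaruah, Rosolia, Stürz and Borrelli [5] designed a robust MPC which also tolerates errors in the system matrices. It treats the uncertainty exactly for a horizon of one, replaces it by a norm ball for longer horizons, and selects the cheapest horizon online. They prove recursive feasibility and then their main result, that the optimal cost is an Input to State Stability (ISS) Lyapunov function. Their stability proof uses parametric programming, followed by two separate cost comparisons, each closed with a Lipschitz estimate. An adaptive horizon is also used in [6]. Recent proofs for other disturbance feedback controllers rely on continuity of the value function [7], or on Lipschitz estimates along a shifted trajectory [8].

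In this paper we replace these estimates by one convexity inequality. The idea that convexity can stand in for Lipschitz continuity in an ISS proof goes back at least to Goulart and Kerrigan [9], who work with a convex value function. The value function of [5] is a minimum over horizons, and taking minima does not preserve convexity. We therefore apply the idea to the cost of a single policy. Our contributions are:

- We prove Theorems 1 and 2 of [5], under the assumptions made there, without invoking any result on MPC or parametric optimization. Remark 1 records two conventions that are implicit in [5].
- We obtain the Lyapunov decrease for all horizon lengths from one computation. Its constant is the maximum of a cost over the constraint sets, divided by the uncertainty radius, and does not involve the optimized feedback gains.

### Notation

We fix $p\in[1,\infty]$ and write $\|\cdot\|$ for the $p$-norm. A matrix is *stable* if its spectral radius is less than one. The symbols $\mathcal K$ and $\mathcal K_\infty$ denote the usual classes of comparison functions.

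## II. Problem Formulation

The system studied in [5] is

$$x_{t+1}=(\bar A+\Delta_A^{\rm tr})x_t+(\bar B+\Delta_B^{\rm tr})u_t+w_t, \tag{1}$$

with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. The matrices $\bar A,\bar B$ are known. The errors $\Delta_A^{\rm tr},\Delta_B^{\rm tr}$ and the disturbance $w_t$ lie in known nonempty compact sets $\mathcal P_A$, $\mathcal P_B$ and $\mathbb W$. States and inputs must remain in compact sets $\mathcal X$ and $\mathcal U$. The stage and terminal costs are

$$\ell(x,u)=x^\top Px+u^\top Ru,\qquad Q(x)=x^\top P_Nx.$$

The analysis has to establish three facts:

- (A) The MPC problem remains feasible in closed loop.
- (B) The optimal cost decreases, up to a term that vanishes with the disturbance, uniformly in the state.
- (C) The optimal cost lies between two $\mathcal K_\infty$ functions of $\|x\|$.

**Approach Insight:** Fact (B) is the substantial one. Let $f(v)$ be the cost of the current optimal policy when the first disturbance is $v$ and all later ones are zero. Then $f(0)$ is the current optimal cost. At the realized disturbance, $f$ is at least the stage cost plus the next optimal cost. A convex function with values in $[0,C]$ on a ball of radius $\rho$ satisfies $f(v)\le f(0)+C\|v\|/\rho$ there, and this gives (B).

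## III. Robust MPC Design

This section restates the controller of [5].

### A. Net-Additive Uncertainty

Define

$$\mathcal D(x,u)=\{\Delta_Ax+\Delta_Bu+w:\ \Delta_A\in\mathcal P_A,\ \Delta_B\in\mathcal P_B,\ w\in\mathbb W\}.$$

Then (1) reads

$$x_{t+1}=\bar Ax_t+\bar Bu_t+\tilde w_t,\qquad \tilde w_t\in\mathcal D(x_t,u_t). \tag{2}$$

Let $\rho$, called $\tilde w_{\max}$ in [5], be a worst-case bound on this uncertainty:

$$\mathcal D(x,u)\subseteq\mathbb B:=\{v\in\mathbb R^d:\|v\|\le\rho\}\qquad\forall (x,u)\in\mathcal X\times\mathcal U. \tag{3}$$

A stack of $n$ such disturbances lies in the ball $\tilde{\mathbf W}_n\subset\mathbb R^{dn}$ of radius $n^{1/p}\rho$. These balls satisfy

$$\tilde{\mathbf W}_1=\mathbb B,\qquad \mathbb B\times\tilde{\mathbf W}_{n-1}\subseteq\tilde{\mathbf W}_n\quad(n\ge2). \tag{4}$$

### B. Control Policies

A *plan* $\pi$ of length $n$ consists of offsets $\bar u_0,\dots,\bar u_{n-1}$ and gains $M_{k,l}$ for $0\le l<k<n$. Its trajectory from $x$ under $\mathbf v=(v_0,\dots,v_{n-1})$ has inputs $\mu_k$ and states $z_k$ given by

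$$\mu_k=\bar u_k+\sum_{l<k}M_{k,l}v_l,\qquad z_0=x,\qquad z_{k+1}=\bar Az_k+\bar B\mu_k+v_k. \tag{5}$$

### C. Terminal Set

Fix a feedback gain $K$.

**Assumption 1.** The matrix $\bar A+\Delta_A+(\bar B+\Delta_B)K$ is stable whenever $\Delta_A\in\mathcal P_A$ and $\Delta_B\in\mathcal P_B$.

The terminal set $\mathcal X_N$ is the maximal robust positive invariant set under $u=Kx$. We take it to be nonempty, since otherwise no state is feasible. We use only that it is closed and that every $x\in\mathcal X_N$ satisfies

$$x\in\mathcal X,\qquad Kx\in\mathcal U,\qquad (\bar A+\bar BK)x+\mathcal D(x,Kx)\subseteq\mathcal X_N. \tag{6}$$

### D. The Adaptive Horizon Problem

A plan of length $n$ is *admissible at $x$* if its trajectory satisfies

$$z_k\in\mathcal X,\quad \mu_k\in\mathcal U\quad(0\le k<n),\qquad z_n\in\mathcal X_N \tag{7}$$

for all $\mathbf v\in\mathcal D(x,\bar u_0)$ when $n=1$, and for all $\mathbf v\in\tilde{\mathbf W}_n$ when $n\ge2$. The cost of a trajectory is

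$$\sum_{k=0}^{n-1}\ell(z_k,\mu_k)+Q(z_n). \tag{8}$$

The *nominal cost* of a plan is the value of (8) at $\mathbf v=0$.

Let $\mathcal F\subseteq\mathcal X$ be the set of states at which some plan of length $1\le n\le N$ is admissible. For $x\in\mathcal F$, let $J^\star(x)$ be the least nominal cost of such a plan. This minimum is attained, because the admissible plans of each length form a closed set on which $\bar u_k\in\mathcal U$ and $M_{k,l}\mathbb B\subseteq\mathcal U-\mathcal U$. (If $\rho=0$, the gains can be set to zero.) At time $t$ the controller picks any minimizing plan at $x_t$ and applies its first input,

$$u_t=\bar u_0^\star. \tag{9}$$

**Remark 1.** This is the controller (11)–(15) of [5], with two conventions made explicit. First, the constraint $z_0\in\mathcal X$ is part of problem (5) of [5] and is needed for the bound $\tilde w_{\max}$, although it is not repeated in the reformulation. Second, [5] gives no formula for the radius of the stacked ball, and we use the radius inherited from (3). Any other choice satisfying (4) works equally well. The shifting step in [5] relies on the same inclusion.

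## IV. Feasibility and Stability

### A. Feasibility

**Theorem 1** ([5, Theorem 1]). *In the setting of Sections II and III, let $x_0\in\mathcal F$. Then the closed loop (1), (9) satisfies $x_t\in\mathcal F$ for all $t\ge0$ and every realization of the uncertainty. In particular, $x_t\in\mathcal X$ and $u_t\in\mathcal U$.*

The proof is in Appendix A.

### B. Stability

The remaining assumptions are also those of [5].

**Assumption 2.** The sets $\mathcal X$, $\mathcal U$ and $\mathbb W$ are convex, and the origin is an interior point of each.

**Assumption 3.** $P\succ0$ and $R\succ0$.

**Assumption 4.** $P_N\succ0$, and $\ell(x,Kx)+Q((\bar A+\bar BK)x)\le Q(x)$ for all $x\in\mathcal X_N$.

**Definition 1** (ISS Lyapunov function). A function $V:\mathcal F\to\mathbb R_{\ge0}$, continuous at the origin, is an *ISS Lyapunov function* if there are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\sigma\in\mathcal K$ such that $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ on $\mathcal F$, and

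$$V(x_{t+1})-V(x_t)\le-\alpha_3(\|x_t\|)+\sigma\Big(\max_{i\le t}\|\tilde w_i\|\Big)$$

along every closed-loop trajectory starting in $\mathcal F$. The origin is then called ISS.

As in [5], the input in this definition is the net-additive uncertainty $\tilde w$, which includes the model error. The region of attraction $\mathcal R$ used in [5] consists of states of $\mathcal X$ which the law (9) robustly steers into $\mathcal X_N$ within $N$ steps. The law is defined at such states, so $\mathcal R\subseteq\mathcal F$, and the next theorem covers every $x_0\in\mathcal R$.

**Theorem 2** ([5, Theorem 2]). *In the setting of Sections II and III, let Assumptions 1–4 hold. There are constants $a,b,C>0$ such that*

$$a\|x\|^2\le J^\star(x)\le b\|x\|^2\qquad\forall x\in\mathcal F, \tag{10}$$

*and every trajectory of (1), (9) with $x_0\in\mathcal F$ satisfies*

$$J^\star(x_{t+1})-J^\star(x_t)\le-a\|x_t\|^2+\frac C\rho\,\|\tilde w_t\|. \tag{11}$$

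*Hence $J^\star$ is an ISS Lyapunov function and the origin is ISS.*

The proof is in Appendix B.

## V. Comparison with Earlier Proofs

### A. Comparison with [5]

Our proof of Theorem 1 is the usual shifting argument [4], [5], written out in full. The simplification lies in Theorem 2, where three ingredients of [5] are no longer needed.

1. *The Lipschitz constant of the remaining cost.* For horizons above one, this cost depends on the optimal policy at $x_t$, so its Lipschitz constant must be controlled uniformly over the optimized gains. We need only an upper bound on the values of the cost, which the input constraints supply.
2. *Parametric quadratic programming.* The upper bound on $J^\star$ is obtained in [5] from [4, Theorem 23]. Here it follows from two bounds already used for the decrease. Consequently, none of the sets has to be polyhedral.
3. *Separate cost comparisons for $n=1$ and $n\ge2$.* We read the terminal cost as the cost of a plan of length zero, so one comparison covers both.

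### B. Comparison with [7]–[9]

These works concern other controllers. The arguments of [7] and [9] use continuity and convexity of the value function, respectively. Neither property passes automatically to a minimum of value functions with different domains. Convexity of the cost of one fixed plan is immediate from (5).

The proof in [8] already avoids parametric programming. It bounds the optimal cost by the terminal cost near the origin and extends this bound to the feasible set. That argument is standard [2], and we use it for (10). For the decrease, [8] appeals to Lipschitz continuity of the costs and dynamics along the candidate trajectory. Inequality (14) below replaces that step and requires no estimate of the distance between two trajectories.

## VI. Conclusions

We reproved the recursive feasibility and the ISS property of the robust MPC of [5] under its original assumptions. Once the optimal plan has been shifted, the Lyapunov decrease rests on two facts. The cost of an affine policy is convex in the disturbance, and the robust input constraints keep this cost bounded.

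## Appendix

In the proofs we also allow the *empty plan*, of length zero. In agreement with (7) and (8), it is admissible at $x$ exactly when $x\in\mathcal X_N$, and it costs $Q(x)$. The definitions of $\mathcal F$ and $J^\star$ are unchanged.

### A. Proof of Theorem 1

Let $x_t\in\mathcal F$, and let $\pi$ be the chosen plan, of length $n$. By (3), $\tilde w_t\in\mathbb B$. Discard the first input of $\pi$ and substitute $v_0=\tilde w_t$ in the others. This gives a plan $\pi^+$ of length $n-1$, with offsets $\bar u_k+M_{k,0}\tilde w_t$. By (5):

> (T) The trajectory of $\pi^+$ from $x_{t+1}$ under $\mathbf v'$ is the trajectory of $\pi$ from $x_t$ under $(\tilde w_t,\mathbf v')$, with its first step removed.

We check that $\pi^+$ is admissible at $x_{t+1}$. For $n=1$, admissibility of $\pi$ gives $x_{t+1}\in\mathcal X_N$. For $n\ge2$, (T) and (4) show that $\pi^+$ satisfies (7) for all $\mathbf v'\in\tilde{\mathbf W}_{n-1}$. This is the requirement when $n\ge3$. It also suffices when $n=2$: the state $x_{t+1}$ and the single input $u'$ of $\pi^+$ lie in $\mathcal X$ and $\mathcal U$, so $\mathcal D(x_{t+1},u')\subseteq\tilde{\mathbf W}_1$ by (3).

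Thus $x_{t+1}\in\mathcal F\cup\mathcal X_N$. By (6), the plan with the single input $Kx$ is admissible at each $x\in\mathcal X_N$, so $\mathcal X_N\subseteq\mathcal F$. The theorem follows by induction. ∎

### B. Proof of Theorem 2

Choose $a>0$ with $\ell(x,u)\ge a\|x\|^2$ for all $x,u$. Note that $\rho>0$, since $\mathbb W=\mathcal D(0,0)\subseteq\mathbb B$. Let $C$ be the largest cost (8) of a sequence $z_{k+1}=\bar Az_k+\bar B\mu_k+v_k$ with at most $N$ steps, $z_0\in\mathcal X$, $\mu_k\in\mathcal U$ and $v_k\in\mathbb B$. It is finite by compactness. The plan with the single input $Kx$ and Assumption 4 give

$$J^\star(x)\le Q(x)\qquad\forall x\in\mathcal X_N. \tag{12}$$

**Decrease.** Let $\pi$ and $\pi^+$ be as in Appendix A. Let $f(v)$ be the cost (8) of $\pi$ from $x_t$ under $(v,0,\dots,0)$, so that $f(0)=J^\star(x_t)$. The nominal cost of $\pi^+$ is at least $J^\star(x_{t+1})$, by admissibility, or by (12) if $\pi^+$ is empty. Hence (T) gives

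$$\ell(x_t,u_t)+J^\star(x_{t+1})\le f(\tilde w_t). \tag{13}$$

The function $f$ is convex, because the trajectory (5) is affine in $v$. For $v\in\mathbb B$, all inputs of this trajectory lie in $\mathcal U$: the first does not depend on $v$, and the others are covered by (4) and (7). Thus $0\le f\le C$ on $\mathbb B$. Write $\tilde w_t=\theta e$ with $\|e\|=\rho$ and $\theta=\|\tilde w_t\|/\rho\in[0,1]$. Then

$$f(\tilde w_t)\le(1-\theta)f(0)+\theta f(e)\le J^\star(x_t)+\frac C\rho\|\tilde w_t\|. \tag{14}$$

Together, (13) and (14) prove (11).

**Bounds.** On $\mathcal F$ we have $a\|x\|^2\le J^\star(x)\le C$, from the first stage cost and from $f(0)\le C$. Iterate one of the stable matrices of Assumption 1 on a point of $\mathcal X_N$. By (6) with $w=0$, the iterates stay in this closed set, so their limit $0$ belongs to it. Now (6) at $x=0$ gives $\mathbb W\subseteq\mathcal X_N$. Hence (12) holds on a ball $\|x\|\le\varepsilon$ with $\varepsilon>0$. At points of $\mathcal F$ outside this ball, $J^\star(x)\le C\le C\|x\|^2/\varepsilon^2$. This proves (10), and with it continuity of $J^\star$ at the origin. ∎
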